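# First Order Location of the Free Boundary for a Complementarity Problem with a Non-Lipschitzian Reaction Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the complementarity problems obtained by discretizing $\Delta u=\lambda u^p$, $0<p<1$, with positive boundary values on a convex polytope of dimension at most three. For linear elements and the five-point scheme, maximum norm error bounds locate the dead core $\{u=0\}$ only to order $h^{1-p}$. We prove that a sublevel set of the discrete solution locates it to order $h$ in measure, for every $p$ and on all quasi-uniform meshes. No regularity of the free boundary and no discrete maximum principle is assumed. Under a nondegeneracy condition, the same order holds in the Hausdorff distance. These results follow from a pointwise error bound which is scaled by the size of the solution. For elements of degree $k\ge2$, and a solution of class $H^{k+1}$ near the fixed boundary, the bound gives every order $\sigma\le k+1$ with $\sigma<2(1+p)/(1-p)$ at the interior points where $u>0$. One-dimensional examples show that this threshold cannot be raised for $p=1/3,1/2,3/5,\dots$

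**Key words** Complementarity problems, non-Lipschitzian continuity, dead core, free boundary, error bounds.

**Mathematics Subject Classification (2020)** 65N15, 65N30, 35R35, 90C33

## 1 Introduction

Let $0<p<1$ and $F(x)=Mx+E\max(0,x)^p+q$, where $M$ is an $n\times n$ matrix, $E$ is a positive diagonal matrix and $q\in R^n$. Alefeld and Chen [2] gave an iterative method and computable error bounds for the complementarity problem
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 \tag{1.1}$$
when $M$ is an H-matrix with positive diagonal. Their motivation is that (1.1) discretizes the following free boundary problem.

**Example 1.1** [4]. Given $\lambda>0$ and $g>0$, find $u\ge0$ with
$$\Delta u=\lambda u^p\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega. \tag{1.2}$$
The set $\Omega_0=\{u=0\}$ is the dead core, and $\Gamma=\partial\Omega_0$ is the free boundary.

This paper asks how accurately the solution of (1.1) determines $\Gamma$. Put
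$$\beta=\frac2{1-p},\qquad v=u^{1/\beta}.$$
The solution leaves the dead core like the $\beta$-th power of the distance. By the argument of Brezzi and Caffarelli [5] and Nochetto [11], a uniform error bound $\eta$ therefore determines $\Gamma$ up to $\eta^{1/\beta}$.

For linear elements with mesh size $h$, the best uniform bounds are of order $h^2$, up to logarithms. See Nochetto [12] and Barrett and Shanahan [4], the a posteriori estimates in [13], and the recent work of Vexler [17] on general non-Lipschitzian terms. The resulting order for the free boundary is $h^{1-p}$, and we know of no better one in the literature. For $p=0.9$, one of the values tested in [2], this is $h^{0.1}$. Computations of dead cores also depend on the choice of a detection threshold [16].

We show that this loss comes from the uniform norm and not from the discretization. Under assumptions (A1)–(A3) below, the linear finite element solution $u_h$ satisfies
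$$|u-u_h|\le Ch^2(v+h)^{\beta-2}\log(2+2v/h) \tag{1.3}$$
on compact subsets of $\Omega$. Near the dead core the error is thus $O(h^\beta)$. We deduce that a threshold proportional to $h^\beta$ recovers $\Omega_0$ with an error $O(h)$ in measure, for every $p$.

For elements of degree $k\ge2$ we obtain
$$|u-u_h|\le Ch^\sigma(v+h)^{\beta-\sigma},\qquad 2\le\sigma\le k+1,\quad\sigma<2\beta-2. \tag{1.4}$$
On meshes not fitted to $\Gamma$, the uniform error is in general no smaller than $h^\beta$. By (1.4), the order at a point where $u>0$ can nevertheless be almost $2\beta-2$. Nothing is assumed about the shape of $\Gamma$, and $M$ need not be an H-matrix.

In Section 2 we construct strict supersolutions of the linearized equation from powers of $u$. In Section 3 we use them to prove a weighted inequality which replaces the discrete maximum principle. It builds on the weighted norms of Nitsche [9], on superapproximation [10], and on the ground state substitution for Schrödinger operators [1]. In Section 4 we prove (1.3) and (1.4). Section 5 treats the free boundary and the sharpness of the threshold $2\beta-2$.

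We now list the assumptions and notation.

**(A1)** $\Omega\subset R^d$, $d\le3$, is a bounded open convex polytope, $k\ge1$, and $g\in C^{k+1}(\bar\Omega)$ is positive.

**(A2)** The meshes are conforming, simplicial and quasi-uniform, with elements $T$ of diameter at most $h$. The symbol $\langle f\rangle$ denotes either $\int_\Omega f$, or a quadrature rule which on each $T$ has positive weights, has its points in $T$, and is exact for degree $2k-1$.

**(A3)** $u$ is of class $H^{k+1}$ in the intersection of $\Omega$ with a neighbourhood of $\partial\Omega$.

Since $\Omega$ is convex, $u\in H^2(\Omega)$ [7], so (A3) is automatic for $k=1$. Convexity also gives $|u-g|\le C\,\mathrm{dist}(\cdot,\partial\Omega)$ by comparison with quadratic barriers. Interior estimates [6] then show that $u$ is Lipschitz continuous on $\bar\Omega$, belongs to $C^2(\Omega)$, and is smooth where it is positive.

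Let $S_h$ be the space of continuous piecewise polynomials of degree $k$, let $S_h^0=S_h\cap H^1_0(\Omega)$, and let $I_h$ be Lagrange interpolation. Let $\mathcal K_h$ consist of the $w\in S_h$ which equal $I_hg$ on $\partial\Omega$ and are nonnegative at the nodes. The sign constraint may be omitted throughout. With $a(w,\chi)=\int\nabla w\cdot\nabla\chi$ and $\phi(t)=|t|^p\,\mathrm{sgn}\,t$, the discrete solution is the unique $u_h\in\mathcal K_h$ with
$$a(u_h,w-u_h)+\lambda\langle\phi(u_h)(w-u_h)\rangle\ge0\qquad\text{for all }w\in\mathcal K_h. \tag{1.5}$$
For $k=1$ and the vertex rule, (1.5) is (1.1). On the standard triangulation of a square it is the five-point scheme used in [2].

Multiplying $u$ and $u_h$ by a constant, we assume $\lambda=1$. We put $\delta=v+h$ and $t_0=\frac12\min g$, so that $\{u\le t_0\}$ is a compact subset of $\Omega$. The positive constants $c,C$ may depend on the problem, on $k$ and on the mesh constant, but not on $h$. We write $f_1\simeq f_2$ if $cf_1\le f_2\le Cf_1$, and $f_T$ for the value of $f$ at the barycentre of $T$.

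## 2 Barrier functions

The estimates in the first lemma are essentially known; see Alt and Phillips [3], Phillips [14] and, for gradient bounds of this type, Modica [8]. We include the proof because the constant $Q_*=1/(\beta(\beta-1))$ determines the threshold in (1.4).

**Lemma 2.1** *Assume (A1).*

*(i) $|\nabla v|^2\le Q_*+Cv$ in $\{0<u\le t_0\}$, and $v$ is Lipschitz continuous on $\bar\Omega$.*

*(ii) On each compact subset of $\Omega$, at the points where $u>0$, we have $|D^ju|\le C_jv^{\beta-j}$ and $|D^j\phi(u)|\le C_jv^{\beta-2-j}$.*

*(iii) $\mathrm{meas}\{0<v<t\}\le Ct$ for all $t>0$.*

*(iv) For $z\in\Gamma$ and small $t>0$, the maximum of $v$ on $\bar B(z,t)$ is at least $ct$.*

**Proof:** (i) Put $\nu=\beta-1$, $Q=|\nabla v|^2$ and $P=Q-Q_*$. Where $u>0$, equation (1.2) reads $v\Delta v=-\nu P$. For the operator
$$\mathcal A=\tfrac12\Delta+\nu v^{-1}\nabla v\cdot\nabla-\nu v^{-2}Q,$$
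differentiation gives
$$\mathcal AP=|D^2v|^2,\qquad \mathcal Av=-\frac{\nu P}{2v},\qquad \mathcal Av^{-\nu}=-\frac\nu2v^{-\nu-2}(\nu Q_*+Q).$$
Since $u$ is nonnegative and $C^2$, we have $|\nabla u|^2\le Cu$ on $\{u\le t_0\}$. Hence $P\le Cv^{1-\nu}$.

Choose $A$ with $P\le Av$ on $\{u=t_0\}$. For $\epsilon>0$, the function $f=P-Av-\epsilon v^{-\nu}$ tends to $-\infty$ as $v\to0$. At a positive maximum of $f$ in $\{0<u<t_0\}$ we would have $\mathcal Af\le0$. We would also have $P>0$, and therefore $\mathcal Af>0$. Thus $f\le0$, and we let $\epsilon\to0$. The Lipschitz continuity follows.

(ii) By (i), $u\simeq u(z)$ on $B(z,cv(z))$. The function $y\mapsto u(z+v(z)y)/u(z)$ solves the same equation and lies between two positive constants for $|y|<c$. Interior Schauder estimates give the claim.

(iii) By (i), $f=\Delta v+\nu A\ge0$ in $\{0<u<t_0\}$. Take a smooth $\eta\ge0$ with compact support in $\{u<t_0\}$ and $\eta=1$ on $\{u\le t_0/2\}$. Multiply $f$ by $\eta\min((v-\tau)_+,t)$, integrate by parts, and let $\tau\downarrow0$. This gives
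$$\int_{\{0<v<t\}}\eta\,(vf+Q)\le Ct.$$
Since $1/\beta=v\Delta v+\nu Q\le\nu(vf+Q)$, the claim follows for small $t$, and hence for all $t$.

(iv) Where $v$ is positive and small, $\Delta v^2=2Q_*-2(\nu-1)P\ge Q_*$. For $z'$ near $z$ with $v(z')>0$, apply the maximum principle to $v^2-Q_*|\cdot-z'|^2/(4d)$ in $B(z',t)\cap\{v>0\}$. Its positive maximum is attained on the sphere. Now let $z'\to z$. ∎

We place $\bar\Omega$ in a large flat torus $\mathbb T$, and extend $v$ to $\mathbb T$ as a Lipschitz function which is positive outside $\Omega$. For $0<r\le1$ we put
$$\rho=(v^\beta+r^\beta)^{1/\beta},\qquad U=\rho^\beta,\qquad\mathcal L_0=-\Delta+p\rho^{-2}.$$
The function $\rho$ is Lipschitz continuous uniformly in $r$. In $\Omega$ we have $U=u+r^\beta$ and $p\rho^{-2}=\phi'(U)$.

**Lemma 2.2** *There is $\sigma_0\in(1,2)$ with the following property. For $\sigma_0\le\sigma<2\beta-2$ and $0<r\le1$, there are $\kappa\in(0,1/4]$ and $\zeta\in C^{1,1}(\mathbb T)$ such that, almost everywhere,*
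$$\zeta\simeq\rho^{\beta-\sigma},\qquad\rho|\nabla\zeta|+\rho^2|D^2\zeta|\le C\zeta,\qquad\mathcal L_0\zeta\ge2\kappa p\rho^{-2}\zeta. \tag{2.1}$$
*The number $\kappa$ and the constants are independent of $r$. For $\sigma_0\le\sigma\le2$ they are also independent of $\sigma$.*

**Proof:** Put $\alpha=1-\sigma/\beta$. Then $\sigma=2$ corresponds to $\alpha=p$, and $\sigma=2\beta-2$ to $\alpha=-p$. We first work in $\{u\le t_0\}$. With $y=u/U\in[0,1]$ and $G=|\nabla u|^2/U^{1+p}$,
$$\mathcal L_0U^\alpha=U^\alpha\rho^{-2}\big[p-\alpha y^p+\alpha(1-\alpha)G\big]. \tag{2.2}$$
Lemma 2.1(i) gives $G\le 2y^p/(1+p)+Cv$.

*Case 1: $-p<\alpha\le0$.* With $t=-\alpha$, the bracket in (2.2) is at least
$$p-t\,\frac{1+2t-p}{1+p}-Cv\ge p-t-Cv.$$
Hence it is at least $(p-t)/2$ on $\{u\le t_1\}$ for a small $t_1\le t_0$. Let $\eta$ be smooth and nonnegative, equal to $1$ on $[0,t_1/2]$ and to $0$ on $[t_1,\infty)$. We take $\zeta=\eta(u)U^\alpha+C_0$ in $\Omega$ and $\zeta=C_0$ outside. For large $C_0$, the term $\mathcal L_0C_0=pC_0\rho^{-2}$ dominates the bounded terms which arise where $u\ge t_1/2$. This gives (2.1).

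*Case 2: $0<\alpha<p$.* The bracket is at least $p-\alpha$. We put $\zeta_0=U^\alpha$.

*Case 3: $p\le\alpha<(1+p)/2$.* Here the bracket can vanish or become negative where $\nabla u$ is small, and a correction is needed. By Lemma 2.1(ii), $|\nabla u|^2$ is $C^{1,1}$, with second derivatives bounded by $Cu^{2p}$. Also $|D^2u|\le Cu^p$. Where $u>0$,
$$\Delta|\nabla u|^2=2|D^2u|^2+2pu^{p-1}|\nabla u|^2\ge\frac2du^{2p}.$$
The product rule, applied to $U^\alpha G=U^{\alpha-1-p}|\nabla u|^2$, now yields
$$\mathcal L_0(U^\alpha G)\le U^\alpha\rho^{-2}\Big(C_1G-\frac2dy^{2p}\Big).$$
Fix $\epsilon>0$ with $\epsilon G\le1/2$ and $\epsilon C_1\le\alpha(1-\alpha)$ for all $\alpha$ in this range. For $\zeta_0=U^\alpha(1-\epsilon G)$ we get
$$\mathcal L_0\zeta_0\ge U^\alpha\rho^{-2}\Big[p-\alpha y^p+\frac{2\epsilon}dy^{2p}\Big].$$
For $\alpha=p$, the last bracket has a positive minimum on $0\le y\le1$. It therefore has a positive lower bound for $p\le\alpha\le\alpha_0$, with some $\alpha_0\in(p,(1+p)/2)$. We put $\sigma_0=\beta(1-\alpha_0)$.

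In Cases 2 and 3 we have $\mathcal L_0\zeta_0\ge c\rho^{-2}\zeta_0$ on $\{u\le t_0\}$. Let $\tau=\frac14\min(1,t_0/2)$. Let $\Theta$ be smooth, concave and nondecreasing, with $\Theta(t)=t$ for $t\le\tau$ and $\Theta$ constant for $t\ge2\tau$. Then $\zeta=\Theta(\zeta_0)$ is constant on $\{t_0/2\le u\le t_0\}$, and we extend it by this constant. Finally,
$$\mathcal L_0\zeta\ge\Theta'(\zeta_0)\mathcal L_0\zeta_0+p\rho^{-2}\big(\Theta(\zeta_0)-\zeta_0\Theta'(\zeta_0)\big)\ge\min(c,p)\rho^{-2}\zeta.$$
In all cases, the derivative bounds in (2.1) follow from Lemma 2.1(ii). ∎

## 3 A weighted inequality

We shall test (1.5) with the interpolant of the error times a weight. The following Bochner-type inequality controls the second derivatives of that weight.

**Lemma 3.1** *If $\omega\in C^1(\mathbb T)\cap H^2(\mathbb T)$ is positive and $f$ is Lipschitz continuous, then*
$$\int f^2\frac{|D^2\omega|^2}\omega\le C\int\frac{f^2(\Delta\omega)^2+|\nabla f|^2|\nabla\omega|^2}\omega,$$
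*where $C$ depends only on $d$.*

**Proof:** By approximation we may assume that $\omega$ is smooth. Put $b=\nabla\log\omega$, $H=D^2\log\omega$ and $w=\Delta\omega/\omega=\mathrm{tr}\,H+|b|^2$. Direct differentiation gives
$$\mathrm{div}\big(\omega(Hb-wb+\tfrac12|b|^2b)\big)=\omega\big(|H|^2-w^2+\tfrac12w|b|^2\big).$$
We multiply by $f^2$, integrate, and use $|b|^2\le|w|+\sqrt d\,|H|$. The result is
$$\int\omega f^2|H|^2\le C\int\omega\big(f^2|w|+|f||\nabla f||b|\big)\big(|w|+|H|\big).$$
Young's inequality and $|D^2\omega|\le\omega(|H|+|b|^2)$ finish the proof. ∎

Let $\sigma,\kappa,\zeta$ be as in Lemma 2.2, and put
$$V=(1-\kappa)p\rho^{-2},\qquad\mathcal L=-\Delta+V.$$
Then $\mathcal L\zeta\ge\kappa p\rho^{-2}\zeta$. Fix $z_0\in\bar\Omega$. Let $K\ge1$, and suppose that $l=Kh\le r$. The constants below do not depend on $z_0$ or $r$, nor on $K$ until $K$ is fixed. Define
$$\hat s=(l^2+|z-z_0|^2)^{1/2},\qquad s=\begin{cases}\min(\rho,\hat s),&d\ge2,\\ \rho,&d=1,\end{cases}\qquad m=\frac1{s\rho}.$$
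Thus $l\le s\le\rho$ and $\rho^{-2}\le m\le l^{-2}$.

We first sharpen the barrier near $z_0$. Let $r_0=c\rho(z_0)$, with $c$ so small that $\rho\simeq\rho(z_0)$ on $B(z_0,r_0)$. Put $\gamma=(1-\hat s/r_0)_+^2$ if $d\ge2$, and $\gamma=0$ if $d=1$. For $d\ge2$ we have $\Delta\hat s\ge1/\hat s$, and $m\simeq\rho^{-2}$ where $\hat s\ge r_0/2$. Hence, in every dimension,
$$-\Delta\gamma\ge cm-C\rho^{-2},\qquad|\nabla\gamma|\le C/\rho,\qquad|D^2\gamma|\le Cm.$$
For a small constant $\epsilon>0$, the function $Z=\zeta(1+\epsilon\gamma)$ therefore satisfies
$$Z\simeq\rho^{\beta-\sigma},\qquad|\nabla Z|\le CZ/\rho,\qquad|D^2Z|\le CmZ,\qquad\mathcal LZ\ge cmZ. \tag{3.1}$$

Next let $B=B(z_0,l)$, and let $\Lambda>0$ be the minimum of $\int_{\mathbb T}(|\nabla w|^2+Vw^2)$ subject to $\int_Bw^2=1$. A positive multiple $\omega$ of the nonnegative minimizer satisfies
$$\omega>0,\qquad\mathcal L\omega=\psi:=\Lambda1_B\,\omega,\qquad\int\psi Z=1.$$
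A test function supported in $B$ shows that $\Lambda\le Cl^{-2}$. We claim that
$$|\Delta\omega|\le Cl^{-2}\omega,\qquad|\nabla\omega|\le C\omega/s,\qquad\|D^2\omega\|_{L^2(T)}\le C|T|^{1/2}\omega_T/(hl). \tag{3.2}$$

The first bound is clear. For $d\ge2$ we even have $|\Delta\omega|\le Cs^{-2}\omega$. The second bound then follows from Harnack's inequality and the gradient estimate on $B(z,cs(z))$.

For $d=1$, a test function of width $r_0$ gives $\Lambda\le C/(l\rho(z_0))$. So $w=\omega''/\omega$ has $L^1$ norm at most $C/\rho$ on intervals of length $c\rho$. The function $b=\omega'/\omega$ satisfies $b'+b^2=w$. Testing with the square of a cutoff function bounds the $L^1$ norms of $b^2$, and then of $b'$, by $C/\rho$ on such intervals. Thus $|b|\le C/\rho$.

The third bound is the interior $H^2$ estimate for $\omega-\omega_T$ on a ball of radius $2h$.

Our weight is $W=\omega/Z$. From $\int\omega\mathcal LZ=\int Z\psi=1$, (3.1) and (3.2), we obtain
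$$\int mZ^2W\le C,\qquad|\nabla W|\le CW/s,\qquad|D^2W|\le|D^2\omega|/Z+CmW. \tag{3.3}$$
For $e\in S_h^0$, extended by zero, put
$$N^2=\int\Big(W|\nabla e|^2+mWe^2+\frac{\psi e^2}Z\Big),\qquad Y=We-I_h(We).$$

**Lemma 3.2** *There is a constant $K$ such that, for $Kh\le r\le1$ and all $e\in S_h^0$,*
$$a(e,I_h(We))+\langle VWe^2\rangle\ge cN^2, \tag{3.4}$$
$$\sum_TW_T^{-1}\big(\|\nabla Y\|^2_{L^2(T)}+h^{d-2}\|Y\|^2_{L^\infty(T)}\big)\le CN^2, \tag{3.5}$$
$$|e(z_0)|\le C\rho(z_0)^{\beta-\sigma}N. \tag{3.6}$$

**Proof:** Put $\hat e=e/Z$. Integration by parts and (3.1) give
$$a(e,We)+\int VWe^2=\int Z\omega|\nabla\hat e|^2+\frac12\int\hat e^2(Z\psi+\omega\mathcal LZ)\ge cN^2. \tag{3.7}$$

To estimate $Y$ on an element $T$, let $\pi$ be the $L^2(T)$ projection of $W$ onto affine functions. Since $I_h$ reproduces $\pi_Te$ and $\pi e_T$,
$$Y=(1-I_h)\big[(\pi-\pi_T)(e-e_T)+(W-\pi)e\big]. \tag{3.8}$$
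As $d\le3$, we have $\|W-\pi\|_{L^\infty(T)}\le Ch^{2-d/2}\|D^2W\|_{L^2(T)}$. Interpolation and inverse estimates yield
$$\|\nabla Y\|_{L^2(T)}+h^{d/2-1}\|Y\|_{L^\infty(T)}\le CK^{-1}W_T\|\nabla e\|_{L^2(T)}+Ch\|D^2W\|_{L^2(T)}\|e\|_{L^\infty(T)}.$$
For each $z\in T$ we have $\|e\|_{L^\infty(T)}\le|e(z)|+h\|\nabla e\|_{L^\infty(T)}$. By (3.2) and (3.3), the last term is therefore at most
$$Ch\|eD^2W\|_{L^2(T)}+CK^{-1}W_T\|\nabla e\|_{L^2(T)}.$$

Now apply Lemma 3.1 with $f=e/\sqrt Z$. Using (3.2), (3.3) and $|\Delta\omega|\le V\omega+\psi$, we find
$$h^2\int e^2\frac{|D^2W|^2}W\le CK^{-2}\int\big(f^2|\Delta\omega|+\omega|\nabla f|^2+mWe^2\big)\le CK^{-2}N^2.$$
This proves (3.5) with the constant $CK^{-2}$. In particular, $|a(e,Y)|\le CK^{-1}N^2$.

The relative oscillation of $VW$ on an element is at most $C/K$, and $h/\rho\le1/K$. Since the quadrature rule is positive and exact for constants,
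$$\Big|\langle VWe^2\rangle-\int VWe^2\Big|\le\sum_T|T|\,\mathrm{osc}_T(VWe^2)\le CK^{-1}N^2.$$
Together with (3.7), this gives (3.4) for a large $K$, which we now fix.

The function $\psi Z$ has integral one and is comparable to a constant on $B$. Hence $\psi Z\ge ch^{-d}$ on $B$. The inverse estimate on an element containing $z_0$ gives (3.6). ∎

## 4 Error bounds

Fix a compact set $\Omega'\subset\Omega$, which we enlarge to contain $\{u\le t_0\}$. Define
$$L_h=\begin{cases}\log(2\delta/h),&k=1,\\1,&k\ge2,\end{cases}\qquad\theta=L_h\,h^{k+1}\delta^{\beta-k-1}.$$
Note that $\theta\le Ch\delta^{\beta-1}$, and that $\delta$ and $\theta$ vary by bounded factors on each element.

Let $R_hw\in S_h$ be the Ritz projection of $w$, with boundary values $I_hw$. We use the interior estimate of Schatz and Wahlbin [15, Theorem 5.1], scaled to a ball. There is $K_0$ such that, for $w\in C^{k+1}(\bar\Omega)$, $B(z,2t)\subset\Omega$ and $t\ge K_0h$,
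$$\|w-R_hw\|_{L^\infty(B(z,t))}\le C\Big(\log\frac th\Big)^{\bar k}h^{k+1}\|D^{k+1}w\|_{L^\infty(\Omega)}+Ct^{-d/2}\|w-R_hw\|_{L^2(\Omega)}. \tag{4.1}$$
Here $\bar k=1$ for $k=1$, and $\bar k=0$ otherwise. For $d=1$ the estimate is elementary, since $R_hw=w$ at the vertices.

The global Ritz projection of $u$ is not accurate enough near $\Gamma$. We therefore join local projections.

**Lemma 4.1** *Assume (A1)–(A3) and let $h$ be small. There are $\tilde u\in\mathcal K_h$ and a piecewise constant function $\theta_0\ge0$ such that*
$$|\tilde u-u|\le C(\theta+\theta_0), \tag{4.2}$$
$$|a(\tilde u,\chi)+\langle\phi(\tilde u)\chi\rangle|\le C\int(\theta+\theta_0)\big(\delta^{-1}|\nabla\chi|+\delta^{-2}|\chi|\big),\qquad\chi\in S_h^0. \tag{4.3}$$
*Moreover, $\|\theta_0\|_{L^2}\le Ch^{k+1}$, and $\theta_0$ is supported in a fixed boundary strip at a positive distance from $\Omega'$.*

**Proof:** Let $\Sigma_j=\{z\in\bar\Omega:\mathrm{dist}(z,\partial\Omega)<jc_0\}$. Here $c_0$ is so small that $\Sigma_5\cap\Omega'=\emptyset$ and $u$ is of class $H^{k+1}$ in $\Sigma_5$. Let $K_1$ be a large constant.

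Since $v$ is Lipschitz continuous, we can cover $\{v\ge K_1h\}\cap(\Omega\setminus\Sigma_1)$ by balls $B_j=B(z_j,r_j)$, $j\ge1$, centred in this set, with $r_j=cv(z_j)$. We can do this so that the balls $6B_j$ lie in a fixed compact subset of $\Omega$, have bounded overlap, and satisfy $v\simeq r_j$ on $6B_j$.

Choose smooth functions $\eta_j\ge0$, $j\ge0$, whose sum is at most one and equals one on $\{v\ge K_1h\}$. We take $\eta_0=1$ on $\Sigma_1$ and $\eta_0=0$ outside $\Sigma_2$. For $j\ge1$ we take $\eta_j$ supported in $2B_j$, with $|D^i\eta_j|\le Cr_j^{-i}$ for $i\le2$.

For $j\ge1$, let $w_j$ be $u$ times a cutoff function which equals one on $3B_j$ and is supported in $4B_j$. By Lemma 2.1(ii), $|D^{k+1}w_j|\le Cr_j^{\beta-k-1}$. Let $w_0$ be $u$ times a cutoff function which equals one on $\Sigma_3$ and vanishes outside $\Sigma_4$. Put $\xi_j=R_hw_j-w_j$.

For $j\ge1$, duality on the convex domain $\Omega$ gives $\|\xi_j\|_{L^2}\le Ch^{k+1}r_j^{\beta-k-1+d/2}$. By (4.1) and the inverse estimate,
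$$|\xi_j|+h|\nabla\xi_j|\le C\theta\quad\text{on the elements meeting }2B_j. \tag{4.4}$$
For $j=0$, the same duality argument and $\|g-I_hg\|_{L^2(\partial\Omega)}\le Ch^{k+1}$ give $\|\xi_0\|_{L^2}+h\|\nabla\xi_0\|_{L^2}\le Ch^{k+1}$. On an element $T$ meeting $\Sigma_2$, we set
$$\theta_0=\|\xi_0\|_{L^\infty(T)}+|T|^{-1/2}\Big(h\|\nabla\xi_0\|_{L^2(T)}+h^{k+1}\|u\|_{H^{k+1}(T)}+h^{k+1}\|\phi(u)\|_{H^{k+1}(T)}\Big).$$
Elsewhere we set $\theta_0=0$. Interpolation and inverse estimates give $\|\theta_0\|_{L^2}\le Ch^{k+1}$, and hence $\theta_0\le Ch^{1/2}$.

Now let $c_j=R_hw_j-I_hw_j\in S_h^0$, and define
$$\tilde u=I_hu+\sum_{j\ge0}I_h(\eta_jc_j).$$
Since $w_j=u$ on the elements meeting the support of $\eta_j$,
$$\tilde u-u=\Big(1-\sum\eta_j\Big)(I_hu-u)+\sum(I_h-1)(\eta_jc_j)+\sum\eta_j\xi_j. \tag{4.5}$$
The first term is supported where $\delta\simeq h$. There it is $O(h^\beta)$, with gradient $O(h^{\beta-1})$. In the second term we may replace $\eta_j$ by $\eta_j-(\eta_j)_T$ on each $T$. This term is therefore $O(\theta+\theta_0)$, with gradient $O((\theta+\theta_0)/\delta)$. Together with (4.4), this proves (4.2).

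At a node outside the supports of the $\eta_j$ we have $\tilde u=u$. At the other nodes, (4.4) gives $|\tilde u-u|\le u/2$ if $K_1$ is large and $h$ is small. Thus $\tilde u\in\mathcal K_h$.

Since $a(u,\chi)+\int\phi(u)\chi=0$, the expression in (4.3) equals
$$a(\tilde u-u,\chi)+\langle(\phi(\tilde u)-\phi(u))\chi\rangle+\Big(\langle\phi(u)\chi\rangle-\int\phi(u)\chi\Big). \tag{4.6}$$
The first two terms of (4.5) contribute to $a(\tilde u-u,\chi)$ as required. For the third, Galerkin orthogonality gives
$$a(\eta_j\xi_j,\chi)=a\big(\xi_j,(1-I_h)(\eta_j\chi)\big)+\int\xi_j\big(2\nabla\eta_j\cdot\nabla\chi+\chi\Delta\eta_j\big).$$
The splitting (3.8) shows that on each element
$$|\nabla(1-I_h)(\eta_j\chi)|\le Ch\big(\delta^{-1}\|\nabla\chi\|_{L^\infty(T)}+\delta^{-2}\|\chi\|_{L^\infty(T)}\big).$$
The required bound follows from (4.4), the definition of $\theta_0$, and the equivalence of norms for polynomials.

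It remains to treat the last two terms of (4.6). On elements meeting $\{v\le K_1h\}$, both $\phi(u)$ and $\phi(\tilde u)$ are $O(h^{\beta-2})=O(\theta\delta^{-2})$, which suffices. On the other elements $v\simeq\delta$, so $|\phi(\tilde u)-\phi(u)|\le C\delta^{-2}|\tilde u-u|$.

For the quadrature error on these elements, write $\chi=\chi_T+(\chi-\chi_T)$. By exactness, we may subtract from $\phi(u)$ a polynomial of degree $k$ in the first part, and one of degree $k-1$ in the second. Lemma 2.1(ii) then bounds the error by
$$Ch^{k+1}\int_T\big(\delta^{\beta-k-3}|\chi|+\delta^{\beta-k-2}|\nabla\chi|\big).$$
On elements meeting $\Sigma_2$, the Bramble–Hilbert lemma gives $C\int_T\theta_0(|\chi|+|\nabla\chi|)$ instead. This proves (4.3). ∎

In the rest of this section we write
$$e=u_h-\tilde u,\qquad D=\phi(u_h)-\phi(\tilde u),\qquad\mathcal R(\chi)=a(\tilde u,\chi)+\langle\phi(\tilde u)\chi\rangle.$$

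**Lemma 4.2** *Under (A1)–(A3), $\|u-u_h\|_{L^\infty(\Omega)}\le Ch^{1/2}$ for small $h$.*

**Proof:** Take $w=\tilde u$ in (1.5). By (4.3) and Poincaré's inequality,
$$\|\nabla e\|_{L^2}^2+\langle De\rangle\le|\mathcal R(e)|\le Ch\|\nabla e\|_{L^2}+C_2\langle\theta\delta^{-2}|e|\rangle.$$
Here we also used $|e(z)-e(z')|\le h\|\nabla e\|_{L^\infty(T)}$ on each element.

Since $|\tilde u|\le C\delta^\beta$, we have $|D|\ge p(C\delta^\beta+|e|)^{p-1}|e|$. The right side increases with $|e|$, and $\theta\le C\delta^\beta$. Hence there is $C_3$ such that, at each point, either $|e|\le C_3\theta$ or $|D|\ge C_2\theta\delta^{-2}$. It follows that
$$C_2\theta\delta^{-2}|e|\le De+C\theta^2\delta^{-2}\le De+Ch^2.$$
Thus $\|\nabla e\|_{L^2}\le Ch$. The embedding $H^1\subset L^6$, the inverse estimate and (4.2) give the claim. ∎

We can now prove the main error bound.

**Theorem 4.1** *Assume (A1)–(A3). Let $\Omega'$ be a compact subset of $\Omega$, and let*
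$$2\le\sigma\le k+1,\qquad\sigma<2\beta-2=\frac{2(1+p)}{1-p}.$$
*Then there are $C$ and $h_0$ such that, for $h\le h_0$, the solution of (1.5) satisfies*
$$|u-u_h|\le C\,L_h\,h^\sigma\,(v+h)^{\beta-\sigma}\qquad\text{on }\Omega'. \tag{4.7}$$
*The value $\sigma=2$ is admissible for all $p$ and $k$.*

**Proof:** If $k\ge2$, we work with the given $\sigma$ and put $A_\sigma=1$. If $k=1$, we first work with an arbitrary $\sigma\in[\sigma_0,2)$ and put $A_\sigma=1/(2-\sigma)$. In that case all other constants, including $\kappa$, are independent of $\sigma$. In both cases $\theta\le CA_\sigma h^\sigma\delta^{\beta-\sigma}$.

Let $\mu=\min(1,\beta-2)$ and $\mathcal E=A_\sigma(h/r)^\mu r^\sigma$. For $h\le r\le1$,
$$\theta\delta^{-i}\le C\mathcal E\rho^{\beta-\sigma-i},\qquad i=0,1,2. \tag{4.8}$$
Since $\delta\le2\rho$, it suffices to check $i=2$. If $\delta\ge r$, then $\rho\simeq\delta$ and the claim is clear. If $\delta\le r$, then $\rho\simeq r$ and
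$$(h/\delta)^\sigma\delta^{\beta-2}\le h^\mu\delta^{\beta-2-\mu}\le(h/r)^\mu r^{\beta-2}.$$

*Step 1.* We claim that there is $K_2\ge K$ with the following property. If $h$ is small, $K_2h\le r\le1$, and
$$|u_h-u|\le\kappa(u+r^\beta)\quad\text{on }\bar\Omega, \tag{4.9}$$
then
$$|u_h-u|\le C\mathcal E\rho^{\beta-\sigma}\quad\text{on }\Omega'. \tag{4.10}$$

By (4.2), $\tilde u$ also satisfies (4.9) when $K_2$ is large and $h$ is small. So $u_h$ and $\tilde u$ take their values in $[-(1+\kappa)U,(1+\kappa)U]$, where $\phi'\ge V$. Both are at least $U/4$ where $v\ge r$. Consequently
$$De\ge Ve^2,\qquad|D|\le C\rho^{-2}|e|+Cr^{\beta-2}1_{\{v\le r\}}. \tag{4.11}$$

Fix $z_0\in\Omega'$, let $W$ be the weight of Section 3, and put $\chi=I_h(We)=We-Y$. For small $t>0$, each nodal value of $u_h-t\chi$ is a convex combination of the nodal values of $u_h$ and $\tilde u$. Hence $u_h-t\chi\in\mathcal K_h$, and (1.5) gives
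$$a(e,\chi)+\langle D\chi\rangle\le-\mathcal R(\chi).$$
By (3.4) and (4.11),
$$cN^2\le|\langle DY\rangle|+|\mathcal R(\chi)|. \tag{4.12}$$

From (3.3) we get $\int_{\{\rho\le Cr\}}W\le Cr^{2-2\beta+2\sigma}$. Therefore (3.5), (4.11) and the Cauchy–Schwarz inequality yield
$$|\langle DY\rangle|\le CNh\Big(\int W\rho^{-4}e^2+r^{2\beta-4}\int_{\{\rho\le Cr\}}W\Big)^{1/2}\le C\frac hrN^2+C\mathcal EN.$$

For the residual we use
$$|\nabla\chi|+\rho^{-1}|\chi|\le W|\nabla e|+Cs^{-1}W|e|+|\nabla Y|+h^{-1}|Y|.$$
By (4.8) and (3.1), the part of (4.3) which contains $\theta$ is at most
$$C\mathcal E\int\frac Z\rho\big(|\nabla\chi|+\rho^{-1}|\chi|\big)\le C\mathcal E\Big(\int mZ^2W\Big)^{1/2}N\le C\mathcal EN.$$

On a fixed neighbourhood of the support of $\theta_0$, the functions $\delta,\rho,s,Z$ are comparable to one, because $z_0\in\Omega'$. There (3.3) bounds both $\int W$ and $|\nabla\log W|$, so $W\le C$ on the support of $\theta_0$. The part of (4.3) which contains $\theta_0$ is thus at most $C\|\theta_0\|_{L^2}N\le C\mathcal EN$.

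For large $K_2$, (4.12) now gives $N\le C\mathcal E$. The claim follows from (3.6), (4.2) and (4.8).

*Step 2.* We remove hypothesis (4.9) by halving $r$. If $k=1$, we take $\sigma=\sigma_0$ in this step.

By Lemma 4.2, for small $h$, (4.9) holds for $r=1$. It also holds outside $\Omega'$ for every $r$, since $u>t_0$ there. As $r\le\rho$, (4.10) implies
$$|u_h-u|\le CA_\sigma(h/r)^\mu(u+r^\beta)\quad\text{on }\Omega'.$$
Choose $K_3\ge K_2$ with $CA_\sigma K_3^{-\mu}\le2^{-\beta}\kappa$. If (4.9) holds for some $r\ge K_3h$, it then holds for $r/2$. By induction, (4.9) holds for some $r\in[K_3h,2K_3h)$.

*Step 3.* For this $r$ we have $\rho\simeq\delta$, so (4.10) becomes
$$|u-u_h|\le CA_\sigma h^\sigma\delta^{\beta-\sigma}\quad\text{on }\Omega'.$$
This is (4.7) for $k\ge2$. For $k=1$ it holds for all $\sigma\in[\sigma_0,2)$ with the same $C$. At each point we choose $2-\sigma=\min(2-\sigma_0,1/L_h)$, which gives (4.7) with exponent $2$. ∎

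## 5 Location of the free boundary

A positive threshold is needed to read off the dead core from $u_h$. In the five-point scheme, a zero component of the solution of (1.1) forces all its neighbours to vanish. Since $g>0$, that solution has no zero component.

**Theorem 5.1** *Assume (A1)–(A3). There is $C_*$ such that, for small $h$,*
$$\big|\,u^{1/\beta}-|u_h|^{1/\beta}\big|\le C_*h\qquad\text{on }\{u\le t_0\}. \tag{5.1}$$
*Fix $\tau>C_*$, and put*
$$\Omega_{0,h}=\{z\in\Omega:|u_h(z)|\le(\tau h)^\beta\},\qquad\Gamma_h=\partial\Omega_{0,h}.$$
*Then the following hold for small $h$.*

*(i) $\Omega_0\subset\Omega_{0,h}$ and $\mathrm{meas}(\Omega_{0,h}\setminus\Omega_0)\le C\tau h$.*

*(ii) Every point of $\Gamma$ is within distance $C\tau h$ of $\Gamma_h$.*

*(iii) If $\Omega_0\ne\emptyset$ and $u\ge c\,\mathrm{dist}(\cdot,\Omega_0)^\beta$, then the Hausdorff distance between $\Gamma$ and $\Gamma_h$ is at most $C\tau h$.*

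**Proof:** Theorem 4.1 with $\sigma=2$ gives $|u-u_h|\le Ch\delta^{\beta-1}$ on $\{u\le t_0\}$. Where $v\le h$, it follows that $|u_h|\le Ch^\beta$. Where $v\ge h$, the left side of (5.1) is at most $|u-u_h|/v^{\beta-1}\le Ch$. This proves (5.1).

By Lemma 4.2, $\Omega_{0,h}\subset\{u<t_0\}$ for small $h$. Hence
$$\{v\le(\tau-C_*)h\}\subset\Omega_{0,h}\subset\{v\le2\tau h\},$$
and (i) follows from Lemma 2.1(iii).

A point of $\Gamma$ belongs to $\Omega_{0,h}$. By Lemma 2.1(iv), there is a point with $v>2\tau h$ within distance $C\tau h$ of it. The segment between the two points meets $\Gamma_h$, which proves (ii).

On $\Gamma_h$ we have $0<v\le2\tau h$. Under the hypothesis of (iii), every point of $\Gamma_h$ therefore lies outside $\Omega_0$ and within distance $C\tau h$ of it. Together with (ii), this proves (iii). ∎

**Remark 5.1** Theorem 5.1 remains true, with a larger $C_*$, if $u_h$ is replaced by any continuous function within $O(h^\beta)$ of it. This gives a stopping tolerance for iterative methods for (1.1). When $M$ is an H-matrix with positive diagonal, the tolerance can be verified by [2, Theorem 3.2]. The constant $C_*$ itself is not explicit.

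We finally show that the restriction on $\sigma$ in Theorem 4.1 does not come from the proof. Let $\Omega=(-1,1)$ and $\lambda=1$. For $1/8<b<3/8$, the function
$$u^b(z)=Q_*^{\beta/2}(|z|-b)_+^\beta$$
solves (1.2) with the constant boundary value $g=u^b(1)$. Let $u_h^b$ solve (1.5) with exact integration and without sign constraint, on the uniform mesh of size $h=1/(2n)$.

**Theorem 5.2** *Let $\beta\ge3$ be an integer, that is, $p=1/3,1/2,3/5,\dots$, and let $k\ge\beta$. There is $b\in(1/8,3/8)$ such that*
$$\limsup_{h\to0}\;h^{-(2\beta-2)}\,|u^b(1/2)-u_h^b(1/2)|>0.$$

**Proof:** Put $e=u_h^b-u^b$, which is an even function, and let
$$J(w)=\int\Big(\frac12w'^2+\frac{|w|^{1+p}}{1+p}\Big),\qquad\Phi(b)=J(u_h^b)-J(u^b).$$
If $b$ is a vertex, then $u^b\in S_h$ and $\Phi(b)=0$. If $b$ is the midpoint of an element, then
$$\Phi(b)\ge\tfrac12\|e'\|_{L^2}^2\ge ch^{2\beta-1}.$$
The last step follows by scaling, because $z_+^{\beta-1}$ is not a polynomial on $[-1/2,1/2]$.

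The minimal values of $J$, over $H^1$ and over $S_h$, are convex functions of the boundary value $g$. Let $\chi=(2|z|-1)_+\in S_h$. Comparison with $u^b+t\chi$ and $u_h^b+t\chi$ shows that these functions are differentiable, with derivatives $J'(u^b)\chi$ and $J'(u_h^b)\chi$. Moreover, $u^b\ge c$ on $[1/2,1]$, so $|\phi(u_h^b)-\phi(u^b)|\le C|e|$ there. Hence
$$|\Phi'(b)|\le C\|e\|_{H^1(1/2,1)}.$$

On $[1/2,1]$ the function $u^b$ is a polynomial of degree at most $k$. We may therefore test the error equation with $e-e(1/2)(2-2z)$ on this interval, extended by zero. By the monotonicity of $\phi$, this gives $\|e\|_{H^1(1/2,1)}\le C|e(1/2)|$.

By the mean value theorem, the open set
$$O_n=\{b:|e(1/2)|>ch^{2\beta-2}\}$$
meets every subinterval of $(1/8,3/8)$ of length $2h$, for a suitable $c>0$. So $\bigcup_{n\ge n_0}O_n$ is open and dense for every $n_0$. By Baire's theorem, some $b$ belongs to infinitely many $O_n$. ∎

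**Remark 5.2** The same family shows that the order in (5.1) is optimal for all $p$ and $k$. If $b$ is the midpoint of an element, scaling shows that the left side of (5.1) is at least $ch$ somewhere on that element, since $z_+^\beta$ is not the modulus of a polynomial. We do not know whether the endpoint $\sigma=2\beta-2$ is admissible in (4.7). Equations with an additional source term, such as Example 5.1 of [2], are not covered by our results.
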